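# A Tight Bound on Branch & Cut with Small Coefficients for the Staff Rostering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how Branch & Cut scales with the number $n$ of staff members on the 0–1 formulation of the Staff Rostering Problem (SRP) of Felici and Gentile. We give instances with 42 shifts on which every proof of optimality has $n^{\Omega(\log n)}$ nodes, provided that its disjunctions and its Chvátal–Gomory or split cuts have bounded integer coefficients in the original variables. The size stays superpolynomial for coefficients up to $n^{o(1)}$. Both bounds hold even if all inequalities valid for the work agreement, or for the rest shift subproblem, are granted for free. For a fixed number of shifts, branching on 0–1 sums attains $n^{O(\log n)}$, and after adding $O(n)$ variables a constant number of cuts is enough. More generally, for programs made of $m$ copies of a fixed 0–1 block with a prescribed integer sum, a lattice condition decides whether the worst-case proof size with bounded coefficients is polynomial or $m^{\Theta(\log m)}$.

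*Key words:* Integer Programming, Branch & Cut, Proof Size, Rostering Problems.

## 1. Introduction

In this paper we ask how far polyhedral methods can go on cyclic rostering problems.

A *roster* for $n$ staff members is a table of $n$ weeks, read cyclically, with a shift in each cell. It must cover a daily demand and respect a work agreement: two rest shifts in each week, at most five consecutive work shifts, and a Sunday rest in any four consecutive weeks. The Staff Rostering Problem (SRP) asks for a roster maximizing a weighted sum over pairs of consecutive shifts.

Felici and Gentile [10] attack SRP with facets of a relaxation, inequalities obtained from a subproblem on rest shifts, and branching on sums of variables. All their cuts and disjunctions have coefficients $0,\pm1$. They also observe a *Sunday symmetry*: the pieces of a roster between Sunday rests can be permuted freely. For a fixed set of shifts, SRP is solvable in polynomial time by dynamic programming. One may therefore hope that better inequalities and branching rules of the same kind keep the search tree polynomial.

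We show that they cannot, and we determine the true growth. Let $W$ bound the absolute values of the integer coefficients in cuts and disjunctions.

- There are a constant $\gamma>0$ and instances with 42 shifts, for infinitely many $n$, that require $n^{\gamma\log n/\log(2W)}$ nodes whenever $W\le n^\gamma$. This holds for a relaxation containing all the inequalities of [10] (Theorem 6.4).
- For a fixed number of shifts, $n^{O(\log n)}$ nodes suffice with $W=1$ (Theorem 7.1).
- For programs made of $m$ copies of a fixed 0–1 block with a prescribed integer sum, and for a large enough constant $W$, the worst case is either polynomial or $m^{\Theta(\log m)}$ (Theorem 7.2).
- For a fixed number of shifts, a constant number of cuts solves SRP once variables are added for the pieces between Sunday rests (Proposition 8.1).

The lower bound is the main result. Its proof shows that a small tree would have to place a typical roster close to many independent hyperplanes bounding a single leaf. However, no polyhedron with few facets has many rosters in such corners.

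Section 2 reviews earlier work and Section 3 gives the formulation. In Section 4 we use the Sunday symmetry to embed a program with identical blocks in SRP. In Section 5 we bound the probability of corners, and in Section 6 we prove the lower bound. Sections 7 and 8 contain the upper bounds.

## 2. Literature review

Cyclic rostering has been treated by structured enumeration [15] and by polyhedral methods ([10], [14]). The complexity of days-off scheduling is studied in [17]. These works do not bound the size of Branch & Cut trees.

Jeroslow [13] showed that a symmetric program can need exponentially many branchings on single variables, but one general disjunction solves his example. Trees with general disjunctions are also known as Stabbing Planes proofs [1]. Our upper bound adapts the halving argument used in [1] for Tseitin formulas.

Superpolynomial lower bounds for such trees are of two main types. The first exhibits many integer points no two of which can share a leaf ([5], [8], [9]). It has been applied to programs with exponentially many constraints or with continuous variables. The second imports hardness from monotone circuits through interpolation ([19], [11], [12]). Several of these bounds are larger than ours and allow arbitrary coefficients, but they concern quite different programs. Ours are pure 0–1 programs with $O(n)$ constraints, made of copies of one fixed block and solved by a dynamic program on partial sums. We know of no earlier superpolynomial bound for dense disjunctions on such programs, even for coefficients $0,\pm1$.

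The closest argument is that of Dantchev, Galesi, Ghani and Martin [6]. They obtain polynomial size bounds by showing that one disjunction removes few fractional points. We need a similar statement for many hyperplanes at once. It is a higher-codimension relative of the boundary estimates of Nazarov [16] and of O'Donnell, Servedio and Tan [18]. We also use Lindeberg's replacement method with a smoothed maximum (see [3]), the random clustering of [2], and Vlach's $3\times4\times6$ transportation table [21].

The number of *rounds* of cuts is a different measure, whose worst case in the 0–1 cube is quadratic in the dimension ([20], [7]).

## 3. Integer Programming Formulation

Let $S$ be the set of shifts, $r\in S$ the rest shift, and $F\subseteq S\times S$ the set of forbidden pairs. The $7n$ cells are indexed cyclically, and $C(d)$ is the set of cells on weekday $d$. We assume $n\ge4$. The binary variable $x_{cs}$ places shift $s$ in cell $c$, and $y_{cst}$ places $s,t$ in cells $c,c+1$. The formulation of [10], with its stronger linearization, maximizes $\sum w_{st}y_{cst}$ subject to

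$$\sum_s x_{cs}=1\quad\text{for every cell } c,\tag{1}$$

$$\sum_{c\in C(d)}x_{cs}\ge b_{sd}\quad\text{for every weekday } d \text{ and } s\ne r,\tag{2}$$

$$\sum_{c\in I}x_{cr}=2\quad\text{for every week } I,\tag{3}$$

$$\sum_{c\in I}x_{cr}\ge1\quad\text{for every set } I \text{ of four consecutive Sundays},\tag{4}$$

$$\sum_{c\in I}x_{cr}\ge1\quad\text{for every set } I \text{ of six consecutive cells},\tag{5}$$

$$\sum_t y_{cst}=x_{cs},\qquad \sum_s y_{cst}=x_{c+1,t},\qquad y_{cst}=0\ \text{ for }(s,t)\in F.\tag{6}$$

The *Rest Shift Subproblem* of [10] keeps only the binary variables $x_{cr}$ and $y_{crr}=x_{cr}x_{c+1,r}$. It imposes (3)–(5) and allows at most $n-\sum_{s\neq r} b_{sd}$ rests on weekday $d$.

### The strengthened relaxation

The *linear relaxation* consists of (1)–(6) and nonnegativity. The *strengthened relaxation* also contains, with no restriction on their number or coefficients:

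i) all inequalities valid for the binary solutions of (1) and (3)–(6);

ii) all inequalities valid for the Rest Shift Subproblem.

Every class of inequalities in [10] is of one of these two kinds.

### Branch & Cut trees

In a *tree*, each internal node carries an integer vector $\pi$, called its *form*, and an integer $\delta$. Its two branches impose $\pi x\le\delta$ and $\pi x\ge\delta+1$, where $x$ now stands for all the variables. The *size* is the number of nodes. The tree has *coefficients at most $W$* if $\|\pi\|_\infty\le W$ at every node. Supports and right hand sides are unrestricted.

A tree *refutes* a polytope if, for every leaf, no point of the polytope satisfies the inequalities on the path to that leaf. It *proves optimality* from a relaxation if, for every leaf, no point of the relaxation satisfying these inequalities has value above the integer optimum. The optimum of an infeasible instance is $-\infty$.

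Cuts are included in this model. A Chvátal–Gomory cut, with any multipliers, is a node whose second branch is empty. A split cut with integer coefficients takes two internal nodes: one branches on the cut, and then closes the violating branch with the split disjunction.

All logarithms are natural unless a base is shown.

## 4. The Block Subproblem

For a finite set $V\subset\mathbb Z^D$ and $z\in\mathbb Z^D$, the *Block Subproblem* asks for an integer point in

$$\mathcal B(V,m,z)=\Big\{(x_1,\dots,x_m):\ x_j\in\operatorname{conv}V,\ \sum_j x_j=z\Big\}.$$

We denote by $\bar v$ the average of the points of $V$. We now construct an instance of SRP that contains such a polytope.

Let $E=\{000,011,101,110\}$. Consider the 24 triples $(i,j,\sigma)$ with $i,j\in\{1,2,3\}$, $i\ne j$ and $\sigma\in E$. Each triple gives a two-week pattern, shown in Figure 1.

| day | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
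|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $i=1$ | r | f | r | α | A | Q | B | M | r | f | f | f | f | r |
| $i=2$ | r | f | f | r | A | Q | B | M | X | r | f | f | f | r |
| $i=3$ | r | f | f | f | r | Q | B | M | X | ω | r | f | f | r |

*Figure 1: The pattern of $(i,j,\sigma)$. The capital letters stand for the shifts $A_{i,j,\sigma_j}$, $Q_{j,\sigma_j}$, $B_{j,\sigma}$, $M_\sigma$ and $X_{i,\sigma}$.*

Together with $r,f,\alpha,\omega$, there are $8+6+12+4+8+4=42$ shifts. Every concatenation of patterns satisfies (3)–(5). Let $V$ be the set of the $(x,y)$ vectors of the patterns, with the pair $(r,r)$ starting on day 14.

For an odd positive integer $a$, set

$$m=12a,\qquad n=24a,\qquad z=\frac a2\sum_{v\in V}v=m\bar v .$$

The vector $z$ is integral. Indeed, days 1–6 of a pattern are determined by $(i,j,\sigma_j)$, days 6–8 by $(j,\sigma)$, and days 8–14 by $(i,\sigma)$. Each of these data is shared by exactly two triples.

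Let $b_{sd}$ be the number of occurrences of $s$ on weekday $d$ in $z$, and let $F=\emptyset$. Put $w_{st}=1$ if $(s,t)=(r,r)$ or if $t$ follows $s$ in some pattern, and $w_{st}=0$ otherwise. We call this instance $\mathcal I_n$.

**Proposition 4.1.** *The instance $\mathcal I_n$ is feasible, and its optimum is at most $7n-1$.*

Proof: Use the rest days of each row of Figure 1 exactly $4a$ times. The number of work cells on each weekday then equals the total demand of that day, so these cells can be filled feasibly.

Suppose that a roster has value $7n$, so that it uses only pairs of weight 1. The total demand is $5n$, hence all constraints (2) are tight. A maximal work stretch either consists of shifts $f$, or follows a row $i$ up to its shift $M_\sigma$ and a row $i'$ afterwards. In the second case its length is $5+i'-i$. There are $12a$ such stretches and they occupy $60a$ cells. By (5) they all have length 5, so $i'=i$ and each comes from one triple.

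Let $N(i,j,\sigma)$ count these stretches. Each shift of type $A$, $B$ or $X$ has demand $a$, each $Q$ has demand $2a$, and each $M$ has demand $3a$. Therefore

$$\sum_{\sigma:\,\sigma_j=1}N(i,j,\sigma)=a,\qquad \sum_{i\ne j}N(i,j,\sigma)=a,\qquad \sum_{j\ne i}N(i,j,\sigma)=a .$$

The last two families give $N(1,2,\sigma)=N(2,3,\sigma)=N(3,1,\sigma)$. Call this number $N_\sigma$. The first family now reads

$$N_{101}+N_{110}=N_{011}+N_{110}=N_{011}+N_{101}=a .$$

Adding these equations shows that $3a$ is even, a contradiction. □

**Proposition 4.2.** *Every point of $\mathcal B(V,m,z)$ lies in the strengthened relaxation of $\mathcal I_n$ and has value $7n$.*

Proof: Such a point is a convex combination of concatenations of patterns. Hence it has value $7n$ and satisfies all inequalities of kind (i). It satisfies (2) because its blocks sum to $z$.

Its rest variables describe a fractional assignment of the $m$ blocks to the three rows of Figure 1, with total $4a$ for each row. This transportation polytope is integral, and its vertices are solutions of the Rest Shift Subproblem. Thus the inequalities of kind (ii) hold too. □

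## 5. Corners of polyhedra

Let $\ell_t$, $t\in T$, be affine functions, and let $\mathcal T$ be a family of $k$-tuples from $T$. A point is an *$\alpha$-corner* if at that point

- $\ell_t\le\alpha$ for all $t\in T$;
- $\ell_t\ge-\alpha$ for all the members $t$ of some tuple in $\mathcal T$.

We show that corners are rare when the tuples are far from linearly dependent.

### Gaussian points

**Lemma 5.1.** *Let $\ell_t(g)=a_tg-b_t$ on $\mathbb R^N$, with $\|a_t\|_2\le1$. Suppose that the vectors $a_t$ of each tuple span a parallelepiped of $k$-dimensional volume at least $\eta^k$. For $H\ge4k$, a standard Gaussian vector is an $\alpha$-corner with probability at most*

$$\big(H^{K}\alpha/\eta^2\big)^k+2|T|e^{-H^2/2},$$

*where $K$ is an absolute constant.*

Proof: Let $G$ be the set of $\alpha$-corners $g$ with $|a_tg|\le H$ for all $t$. The second term accounts for the other corners. For $g\in G$, let $\tau(g)$ be its first witnessing tuple in a fixed order.

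First, we pass to a random subspace. Let $\Xi$ be an $N\times(k+1)$ standard Gaussian matrix, and put $p_t=\Xi^{\mathsf T}a_t$ and $\Delta=(\eta/(10k))^k$. Call a unit vector $\theta\in\mathbb R^{k+1}$ *good* if $\Xi\theta\in G$ and the $k+1$ vectors

$$\theta,\qquad p_t\quad(t\in\tau(\Xi\theta))\tag{7}$$

have norms at most $2H$ and determinant at least $\Delta$ in absolute value.

For fixed $\theta$, the vector $g=\Xi\theta$ is standard Gaussian and is independent of the restriction of $\Xi$ to $\theta^\perp$. Condition on a value $g\in G$. By Markov's inequality, the components in $\theta^\perp$ of the $k$ vectors $p_t$ all have norm at most $H$, except with probability $k^2/H^2\le1/16$.

The absolute determinant of (7) is at least $\eta^k$ times that of a $k\times k$ standard Gaussian matrix. The latter is a product of $k$ chi variables, each smaller than $1/(10k)$ with probability at most $1/(10k)$. Hence $\theta$ is good with probability at least $\Pr(G)/2$.

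Second, we fix $\Xi$ and bound the area of the good part of the sphere. All good points belong to the convex set

$$P=\{\theta:\ \|\theta\|_2\le1,\ p_t\theta\le b_t+\alpha\ \text{ for all }t\}.$$

The vectors (7) are the normals of $k+1$ inequalities valid for $P$, each with slack at most $2\alpha$ at $\theta$. Let $U(\theta)$ be the set of their combinations with coefficients in $[1,2]$. This set has volume at least $\Delta$ and lies in $[-R,R]^{k+1}$, where $R=4(k+1)H$.

Fix a vector $\nu$, and let $\Theta_\nu$ be the set of good $\theta$ with $\nu\in U(\theta)$. Every point of $\Theta_\nu$ maximizes $\nu$ over $P$ up to an error $4(k+1)\alpha$. Choose $\theta_0\in\Theta_\nu$ and consider its $k+1$ inequalities. At any $\theta\in\Theta_\nu$ their slacks are nonnegative. The sum of these slacks, weighted by the coefficients of $\nu$, is at most

$$4(k+1)\alpha+\nu(\theta_0-\theta)\le 8(k+1)\alpha=:\alpha'.$$

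So $\Theta_\nu$ lies in the parallelepiped on which these slacks are between $0$ and $\alpha'$. Each of its $2(k+1)$ facets has area at most $2H\alpha'^k/\Delta$. Surface area is monotone under inclusion of convex bodies. Applying this to the intersection of the parallelepiped with the unit ball gives $\operatorname{area}(\Theta_\nu)\le R\alpha'^k/\Delta$.

Finally, integration over $\nu$ shows that the good points have area at most $(2R)^{k+1}R\alpha'^k/\Delta^2$. The sphere has area at least $k^{-k}$, so

$$\Pr(G)\le2k^k(2R)^{k+2}\alpha'^k/\Delta^2\le(H^K\alpha/\eta^2)^k .\qquad\square$$

### Random solutions

Until the end of Section 6, $V$ is fixed, implied constants may depend on it, and $m$ is sufficiently large. A sequence of vectors in $(\mathbb R^D)^m$ is *spread* if each is at Euclidean distance at least $m^{0.46}$ from the span of its predecessors.

**Proposition 5.2.** *Let $V$ be full-dimensional, $1\le W\le m^{0.001}$, $1\le k\le\log m$ and $|T|\le m^k$. Let $\ell_t(x)=\pi^tx-b_t$ with $\|\pi^t\|_\infty\le W$, and let $\mathcal T$ consist of the spread $k$-tuples. Then a uniformly random $u\in V^m$ is an $m^{0.35}$-corner with probability at most $|T|^2m^{-k/20}$.*

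Proof: We may assume $\mathcal T\neq\emptyset$. Put $\beta=m^{-0.35}$ and

$$Z_1=1+\sum_te^{\beta\ell_t},\qquad Z_2=\sum_{\tau\in\mathcal T}\prod_{t\in\tau}e^{\beta\ell_t},\qquad \psi=Z_2^{1/k}/Z_1^2 .$$

Since $Z_2\le Z_1^k$, we have $\psi\le1/Z_1\le1$. At an $m^{0.35}$-corner, $\psi\ge1/(44|T|^2)$.

Conversely, suppose $\psi\ge m^{-k}$. Then $Z_1\le m^k$ and $Z_2\ge m^{-k^2}$. Thus $\beta\ell_t\le k\log m$ for all $t$, and some tuple has $\beta\sum_{t\in\tau}\ell_t\ge-2k^2\log m$. The point is therefore a $(3k^2m^{0.35}\log m)$-corner.

Let $g$ be Gaussian with the mean and covariance of $u$. The covariance of a block is a fixed positive definite matrix. We standardize $g$ and divide the $\ell_t$ by a constant times $W\sqrt m$. Lemma 5.1 then applies with

$$\alpha=O(m^{-0.15}\log^3m/W),\qquad \eta=\Omega(m^{-0.04}/W),\qquad H=\log^2m .$$

Here $H^K\alpha/\eta^2\le m^{-0.06}$ and $2|T|e^{-H^2/2}\le m^{-k}$. It follows that $\mathbb E\,\psi(g)\le3m^{-0.06k}$.

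It remains to compare $u$ with $g$. Put $\lambda=k\beta W\le m^{-0.34}$, and let $\xi$ be supported on one block. The derivatives of $\log Z_1$ and $\log Z_2$ in direction $\xi$ are cumulants of random variables bounded by $\lambda\|\xi\|_1$. So for $i\le3$ the $i$-th derivative of $\log\psi$ is $O((\lambda\|\xi\|_1)^i)$, and the first has absolute value at most $3\lambda\|\xi\|_1$. Taylor's formula gives

$$\psi(x+\xi)=\psi(x)\Big(1+q_x(\xi)+O\big(\lambda^3\|\xi\|_1^3e^{3\lambda\|\xi\|_1}\big)\Big),$$

where $q_x$ is a polynomial of degree at most two with $|q_x(\xi)|=O(\lambda\|\xi\|_1+\lambda^2\|\xi\|_1^2)$.

Replace the blocks of $u$ by those of $g$ one at a time, conditioning on the other blocks and expanding around $\bar v$. The first two moments agree, so each replacement multiplies $\mathbb E\,\psi$ by $1+O(\lambda^3)$. Since $m\lambda^3\to0$, we get $\mathbb E\,\psi(u)\le6m^{-0.06k}$. Markov's inequality completes the proof. □

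## 6. Lower Bounds Based on the Block Subproblem

A form $\pi=(\pi_1,\dots,\pi_m)$ has one *column* $\pi_j\in\mathbb Z^D$ for each block. With coefficients at most $W$ there are $q=(2W+1)^D$ possible columns. The *Hamming distance* between two forms is the number of blocks on which they differ. A list of forms partitions the blocks into *classes*: two blocks are in the same class if every form of the list has the same column on both.

### Forms close to a subspace

**Lemma 6.1.** *Let $q^k\le m^{0.001}$, and take a list of fewer than $k$ forms with coefficients at most $W$. Let $\mathcal N$ be the set of forms with coefficients at most $W$ whose Euclidean distance from the span of the list is less than $m^{0.46}$. Then:*

*i) on each class, every $\pi\in\mathcal N$ has the same column on all but at most $4m^{0.92}$ blocks;*

*ii) $\mathcal N$ can be divided into at most $q^k$ groups of Hamming diameter at most $m^{0.94}$.*

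Proof: Let $\tilde\pi$ be the projection of $\pi$ on the span, and let $\hat\pi$ be its rounding to the nearest integers. Both are constant on classes. A block with $\pi_j\ne\hat\pi_j$ contributes at least $1/4$ to $\|\pi-\tilde\pi\|_2^2$. This proves (i).

Call a class *large* if it has at least $m^{0.93}$ blocks. Such a class contains a block with $\|\pi_j-\tilde\pi_j\|_2\le\varepsilon:=m^{-0.005}$. Hence on large classes the entries of $\hat\pi$ lie in $[-W,W]$ and are within $\varepsilon$ of those of $\tilde\pi$.

Regard the coordinates in large classes as linear functionals on the span. Choose among them a basis, of maximum volume, of the space that they generate. It has fewer than $k$ members. By Cramer's rule, each of these functionals is a combination of the basis with coefficients in $[-1,1]$.

Group the forms by the values of $\hat\pi$ on the chosen coordinates. Within a group, two roundings differ by at most $2k\varepsilon<1$ on every coordinate in a large class, so they agree there. Thus two forms of a group differ on at most $m^{0.931}+8m^{0.92}\le m^{0.94}$ blocks. □

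The next lemma is the clustering of [2].

**Lemma 6.2.** *In a set of at most $L$ forms, one can assign at random to each form $\pi$ a centre $\pi^*$ from the set, at Hamming distance at most $m^{0.96}$ from $\pi$, with the following property. Any given subset of diameter at most $m^{0.94}$ receives more than one centre with probability at most $2m^{-0.02}(1+\log L)$.*

Proof: Order the forms at random, and choose $R$ uniformly in $[m^{0.96}/2,m^{0.96}]$. Let $\pi^*$ be the first form within distance $R$ of $\pi$.

If a subset has two centres, then the first form within distance $R$ of some member is not within distance $R$ of all members. For the form that is $s$-th closest to the subset, this requires $R$ to lie in an interval of length $m^{0.94}$. It also requires that form to precede the $s-1$ closer ones. The probability is at most $2m^{-0.02}/s$, and we sum over $s$. □

### The size of a refutation

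**Theorem 6.3.** *For every finite $V\subset\mathbb Z^D$ and every $C_0\ge0$ there is $\gamma>0$ with the following property. Let $m$ be large, let $z\in\mathbb Z^D\cap m\operatorname{aff}V$ satisfy $\|z-m\bar v\|_\infty\le C_0$, and let $1\le W\le m^\gamma$. Then every tree with coefficients at most $W$ that refutes $\mathcal B(V,m,z)$ has size at least $m^{\gamma\log m/\log(2W)}$.*

Proof: Choose lattice coordinates on $\mathbb Z^D\cap\operatorname{aff}V$. This preserves the integrality of the forms and of $z$, and changes $W$ and $C_0$ by constant factors. So we may assume that $V$ is full-dimensional, with $D\ge1$.

Fix multiplicities for the points of $V$ that sum to $m$ and are as equal as possible. Let $\mathcal U\subseteq V^m$ consist of all arrangements with these multiplicities. This is a most likely type, so $\mathcal U$ has density at least $(m+1)^{-|V|}$ in $V^m$.

The vector $\zeta=z-\sum_ju_j$ is the same for all $u\in\mathcal U$, and it is integral and bounded. The differences of points of $V$ generate a lattice of finite index $e$ in $\mathbb Z^D$. Hence

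$$e\zeta=\sum_{s=1}^h(v'_s-v_s),\qquad v_s,v'_s\in V,$$

where $h\ge1$ depends only on $V$ and $C_0$.

A *move* consists of some $u\in\mathcal U$ and distinct blocks $j_1,\dots,j_h$ with $u_{j_s}=v_s$. Its result $u'$ is obtained by changing these blocks to $v'_1,\dots,v'_h$. For every move,

$$u+(u'-u)/e\in\mathcal B(V,m,z).\tag{8}$$

Put $\kappa=1/(1000h)$ and $k=\lfloor\kappa\log m/\log q\rfloor$, so that $q^k\le m^\kappa$. For small $\gamma$ we have $k\ge100|V|$ and $W\le m^{0.001}$. It is enough to derive a contradiction from a refutation of size $L\le m^{k/100}$. Note that $\log L=O(\log^2m)$.

*First step: a modified tree.* Choose centres for the forms of the tree by Lemma 6.2. Independently, choose a uniformly random block $i$. At every node replace $\pi x$ by

$$f_\pi(x)=\pi x+\pi^*_i\Big(z-\sum_jx_j\Big).$$

This function is affine, is integral on $V^m$, and equals $\pi x$ on $\mathcal B(V,m,z)$. So every point of $V^m$ reaches a leaf of the modified tree. By (8), the two points $u,u'$ of a move reach different leaves.

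Let $\pi$ be the form at the node where their paths part. Call the move *exceptional* if $\pi_{j_s}\ne\pi^*_{j_s}$ for some $s$. We estimate in two ways the probability that a uniformly random move, independent of the choices above, is exceptional.

*Second step: exceptional moves are rare.* Fix the centres and $i$. At each node mark the branch with the smaller subtree, breaking ties arbitrarily. A path uses at most $\log_2L$ marked branches.

For $x\in V^m$, let $Y(x)$ be the set of blocks on which $\pi$ and $\pi^*$ differ at some node where $x$ takes the marked branch. Then $|Y(x)|\le m^{0.96}\log_2L$. One of $u,u'$ takes the marked branch at the parting node. Thus an exceptional move has some $j_s\in Y(u)\cup Y(u')$.

Given $u$, the block $j_s$ is uniform among the $\Omega(m)$ blocks of value $v_s$. Given $u'$, it is uniform among the $\Omega(m)$ blocks of value $v'_s$. Therefore

$$\Pr(\text{exceptional})=O(m^{-0.04}\log^2m).\tag{9}$$

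*Third step: regular points.* For each leaf of the original tree, write the inequalities on its path as $\ell_t\le0$. Call $u\in\mathcal U$ *regular* if:

- for no leaf is $u$ an $m^{0.35}$-corner with respect to the spread $k$-tuples;
- for every list of fewer than $k$ forms of the tree, and every class of it with at least $m^{1-2\kappa}$ blocks, each $v\in V$ occurs in $u$ on at least a fraction $1/(2|V|)$ of the class.

By Proposition 5.2, the first condition fails on a fraction at most

$$(m+1)^{|V|}L^3m^{-k/20}\le(m+1)^{|V|}m^{-2|V|}=o(1)$$

of $\mathcal U$. The second concerns $\exp(O(\log^3m))$ classes. By Hoeffding's inequality, it fails for each of them on a fraction $\exp(-\Omega(\sqrt m))$ of $V^m$. So almost all points of $\mathcal U$ are regular.

*Fourth step: walks.* Fix a regular $u$. Call a node *near* if $|\pi u-\delta|\le m^{0.35}/2$. For each block $j$ we define a walk from the root to a leaf, which does not depend on the centres or on $i$. The walk carries a list of forms, initially empty.

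- At a node that is not near, it branches according to $\pi u$.
- At a near node, it first appends $\pi$ to the list if $\pi$ is at distance at least $m^{0.46}$ from the span of the list. Let $\bar\pi$ be the most frequent column of $\pi$ on the current class of $j$, with ties broken by a fixed rule. The walk branches according to the integer $\pi u+\bar\pi\zeta$.

Along the walk, $\ell_t(u)\le0$ at nodes that are not near, and $|\ell_t(u)|\le m^{0.35}$ at near nodes. The list is spread. Since $u$ is regular, the list has fewer than $k$ forms.

The walk of $j$ is determined by the successive columns, on block $j$, of the appended forms. Consequently all blocks in the final class of $j$ have the same walk. These final classes partition the blocks, and there are at most $q^k\le m^\kappa$ of them.

By Lemma 6.1(ii), the forms at the near nodes of one walk fall into at most $m^\kappa$ groups. By Lemma 6.2, with probability $1-o(1)$ each group of each walk has a single centre. Assume that this happens.

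Let $J$ be a final class with $|J|\ge m^{1-2\kappa}$, and define

$$J^\circ=\{j\in J:\ \pi^*_j=\bar\pi\text{ at every near node of the walk of }J\}.$$

At such a node, Lemma 6.1(i), applied to the current list, shows that $\pi_j=\bar\pi$ on all but $4m^{0.92}$ blocks of $J$. Hence $\pi^*_j=\bar\pi$ on all but $2m^{0.96}$ blocks of $J$. In particular, $\bar\pi$ is the majority column of $\pi^*$ on $J$, so the excluded blocks depend only on $\pi^*$. There are at most $m^\kappa$ centres, and therefore

$$|J\setminus J^\circ|\le2m^{0.96+\kappa}=o(|J|).$$

The smaller final classes contain at most $m^{1-\kappa}$ blocks altogether. Thus, with probability $1-o(1)$, the random block $i$ lies in one of the sets $J^\circ$.

*Fifth step: exceptional moves are frequent.* Suppose $i\in J^\circ$. Then $u$ follows the walk of $J$ in the modified tree. Indeed, at near nodes $f_\pi(u)=\pi u+\bar\pi\zeta$. At the other nodes the correction $\pi^*_i\zeta=O(W)$ is too small to change the branch.

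Take a move from $u$ with all $j_s\in J^\circ$. At its parting node,

$$0\ne f_\pi(u')-f_\pi(u)=\sum_s(\pi_{j_s}-\pi^*_i)(v'_s-v_s)=O(W).$$

This node is therefore near, and so $\pi^*_{j_s}=\bar\pi=\pi^*_i$ for all $s$. Since the sum is nonzero, $\pi_{j_s}\ne\pi^*_{j_s}$ for some $s$. The move is exceptional.

By regularity, each $v\in V$ occurs on $\Omega(m^{1-2\kappa})$ blocks of $J^\circ$. Hence

$$\Pr(\text{exceptional})=\Omega(m^{-2\kappa h})=\Omega(m^{-0.002}),$$

which contradicts (9). □

**Theorem 6.4.** *There is an absolute constant $\gamma>0$ with the following property. Let $n$ be a sufficiently large odd multiple of 24, and let $1\le W\le n^\gamma$. Every tree with coefficients at most $W$ that proves optimality for $\mathcal I_n$ from the strengthened relaxation has size at least*

$$n^{\gamma\log n/\log(2W)}.$$

Proof: By Propositions 4.1 and 4.2, such a tree refutes $\mathcal B(V,m,z)$ with $m=n/2$ and $z=m\bar v$. Apply Theorem 6.3 and decrease $\gamma$. □

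The hole rule of [10], which enumerates and fixes the Sunday rests, does not avoid this bound. All points of our Block Subproblem have the same Sunday rests, so up to a rotation they all survive in one branch of that rule.

## 7. Branching rules

We now show that the order of the exponent in Theorem 6.4 is correct for bounded $W$. To *fix* a sum of at most $n$ binary variables means to branch until the sum has a single value on each branch. This creates at most $n+1$ branches.

### The halving rule

**Theorem 7.1.** *Every instance of SRP has a tree of size $n^{O(|S|^2\log n)}$, with 0–1 forms, that proves optimality from the linear relaxation.*

Proof: The *profile* of a set of weeks consists of the $7|S|^2$ sums of the variables $y_{cst}$ over its cells, one for each weekday and each pair $(s,t)$. Fixing the profile of a single week fixes all its variables. Call the constraints other than (2) *local*. Each of them involves at most four consecutive weeks. We stop at any node whose linear program is infeasible.

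First fix the profile of the whole table and those of three consecutive weeks. The objective and the left hand sides of (2) are now constant. We also stop if the objective does not exceed the optimum.

Call an interval $I$ of weeks *blocked* at a node if:

- its profile and the three weeks on either side of it are fixed;
- no binary assignment to $I$ with this profile satisfies all the local constraints that meet $I$.

At each remaining node the other $n-3$ weeks are blocked, since otherwise a roster would exceed the optimum.

If a blocked interval has at most three weeks, fixing them makes the node infeasible. Otherwise, fix its three middle weeks and the profile of the part to their left. This also fixes the profile of the right part. No local constraint meets both parts. So either the node is infeasible or one of the two parts is blocked, and we continue with that part.

There are $O(\log n)$ stages, and each fixes at most four profiles. □

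### A dichotomy for identical blocks

Let $V\subseteq\{0,1\}^D$. Call a face of $\operatorname{conv}V$ *saturated* if the differences of its vertices generate all integer vectors parallel to it. The polytope itself counts as a face.

**Theorem 7.2.** *Fix $V\subseteq\{0,1\}^D$, and consider the polytopes $\mathcal B(V,m,z)$, with $m\ge2$ and $z\in\mathbb Z^D$, that have no integer point.*

*i) Each of them has a refutation of size $m^{O(\log m)}$ with 0–1 forms.*

*ii) If all faces are saturated, each has a refutation of size $m^{O(1)}$ with coefficients $O(1)$.*

*iii) Otherwise, for every fixed $W$ and all large $m$, one of them requires size $m^{\Omega(\log m)}$ with coefficients at most $W$.*

Proof: For (i), fix the sum of the first half of the blocks. One of the two halves then has no integer solution, and we continue with it. For a single block, an integer vector outside $V$ is outside $\operatorname{conv}V$.

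For (iii), let $V'$ be the vertex set of a face that is not saturated. Take an integer vector parallel to this face and outside the lattice generated by $V'-V'$. Let $z$ be this vector plus the sum of $m$ points of $V'$ with multiplicities as equal as possible. Then $\mathcal B(V,m,z)=\mathcal B(V',m,z)$ has no integer point, and Theorem 6.3 applies to $V'$.

For (ii), we use induction on the dimension. Dimension zero is trivial, and we may assume that $\mathcal B(V,m,z)$ is not empty.

Consider the cone generated by the vectors $(1,v)$, $v\in V$. Each of its integer points is a sum of generators plus one of finitely many remainders. By saturation, each remainder is an integer combination of generators. So there is a fixed vector $g_0$, a sum of generators, such that $g_0$ plus any integer point of the cone is a sum of generators.

Since $(m,z)$ is not such a sum, $(m,z)-g_0$ is outside the cone. Hence some facet of $\operatorname{conv}V$, with integral slack function $\varphi\ge0$, has $\sum_j\varphi(x_j)\le K_0$ on $\mathcal B(V,m,z)$, where $K_0$ depends only on $V$.

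For $j=1,\dots,m$, branch on $\varphi(x_j)\le0$ or $\varphi(x_j)\ge1$, and in the second case fix the variables of block $j$. A feasible branch takes the second alternative at most $K_0$ times, so this uses $m^{O(1)}$ nodes. At the end, all unfixed blocks lie on the facet and have a prescribed integer sum. The induction hypothesis applies to them. □

## 8. An Extended Formulation

The lower bound depends on the choice of variables. With the Sunday symmetry and a classical theorem it can be avoided altogether.

A *segment* is a sequence of one to four weeks whose only Sunday rest is on its last day, and which obeys the work agreement and avoids $F$ when it follows a Sunday rest. Introduce a binary variable $\lambda_{p\sigma}$ for starting segment $\sigma$ in week $p$. Add the equations expressing each $x_{cs}$ and $y_{cst}$ as the sum of the variables $\lambda_{p\sigma}$ that produce it, counting the pair between two segments with the second one. For fixed $|S|$ this adds $O(n)$ variables, although the constant is large.

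**Proposition 8.1.** *There is a constant $K_1$, depending only on $|S|$, such that for all $n$, $F$, integer demands and weights, at most $K_1$ Chvátal–Gomory cuts with coefficients at most $K_1$ prove optimality in the extended formulation.*

Proof: Put $N_\sigma=\sum_p\lambda_{p\sigma}$. The objective and the constraints (2) are linear in $N$. Moreover $N\ge0$, and (1) implies that the total length of the segments is $n$ weeks. Conversely, every integer solution of this system gives a roster, by concatenating the segments in any order. The matrix of the system depends only on $S$ and $F$.

Cook, Gerards, Schrijver and Tardos [4] proved that for every integer matrix $A$ there is a number of rounds of Chvátal–Gomory cuts that yields the integer hull of $\{N:AN\le b\}$ for all integer $b$. One round needs only the cuts whose normals are integer vectors $\mu A$ with $0\le\mu\le1$, and these form a finite set depending only on $A$. So the number of cuts and their coefficients are bounded independently of $b$. The same cuts can be derived in the variables $\lambda_{p\sigma}$. □

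Theorem 6.4 thus concerns the original variables. It does not cover the removal of feasible solutions by general symmetry or dominance arguments. It also gives no superpolynomial bound when coefficients as large as a fixed power of $n$ are allowed, and we leave open whether such coefficients permit polynomial trees for $\mathcal I_n$.
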